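# A One-Step Proof of the Calibration Bound for the Quadratic Surrogate

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the main theorem of Osokin, Bach and Lacoste-Julien (2017), a lower bound on the calibration function of the quadratic surrogate in structured prediction. The hypotheses and constants are unchanged. The proof moves the score vector one step toward a better label and measures the decrease of the surrogate risk by expanding one square. It needs no formula for the surrogate minimizer, no optimality conditions, no duality and no auxiliary lemma. One more line gives the later extension to inconsistent surrogates.

## 1 Introduction

A structured predictor is evaluated with a discrete task loss, but it is usually trained with a convex surrogate. The calibration function says how accurately the surrogate must be minimized to guarantee a given accuracy on the task. Since the number of labels $k$ is often exponential, the constants in this function matter.

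Osokin et al. [8] studied this question for a quadratic surrogate with scores in a subspace. Their main technical result, Theorem 7, bounds the calibration function from below in terms of the orthogonal projection on that subspace. For the Hamming loss, the bound replaces a factor $1/k$ by a factor of order $1/\log k$. Their proof reduces the problem to a family of quadratic programs, relaxes these programs and solves the KKT system. Later analyses use quadratic programming duality [9], Bregman divergences [1, 7] or plug-in comparison inequalities [6].

**Contributions.** These approaches work with the exact excess surrogate risk, that is, the gap to the best score vector. A lower bound on this gap only requires one better score vector. We exhibit such a vector and obtain the full theorem directly from the definitions. The same computation proves the more general bound of Struminsky et al. [9]. We also recover the known cases of equality from a single example. These bounds and exact values are due to [8, 9]; our contribution is the proofs.

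Sections 2 and 3 contain the definitions. Section 4 contains the theorem and its complete proof. Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2 Structured prediction setup

We use the setting of [8]. The labels are $1,\dots,k$, with $k\ge2$. A *task loss* is a non-negative matrix $L\in\mathbb R^{k\times k}$, where $L(c,y)$ is the cost of predicting $c$ when the truth is $y$. We write $L_y$ for its $y$-th column and $\operatorname{span}(L)$ for its column space.

Score vectors $f$ range over a linear subspace $\mathcal F\subseteq\mathbb R^k$. The prediction $\operatorname{pred}(f)$ is a label with the largest score, with ties broken by any fixed rule. The *quadratic surrogate* is

$$
\Phi_{\rm quad}(f,y):=\frac1{2k}\|f+L_y\|^2,
$$

where $\|\cdot\|$ is the Euclidean norm.

Let $P$ be the orthogonal projection on $\mathcal F$. Let $\Delta_{ij}:=e_i-e_j$, where $e_1,\dots,e_k$ is the standard basis.

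## 3 Calibration function

For a probability vector $q$ on the labels, the conditional task risk and the conditional surrogate risk are

$$
\ell(f,q):=(Lq)_{\operatorname{pred}(f)},\qquad
\phi(f,q):=\sum_y q_y\,\Phi_{\rm quad}(f,y).
$$

Their excesses over $\mathcal F$ are

$$
\delta\ell(f,q):=\ell(f,q)-\inf_{g\in\mathcal F}\ell(g,q),\qquad
\delta\phi(f,q):=\phi(f,q)-\inf_{g\in\mathcal F}\phi(g,q).
$$

Both are finite and non-negative for $f\in\mathcal F$.

**Definition 1 (Calibration function [8]).** For $\varepsilon\ge0$,

$$
H(\varepsilon):=\inf\{\delta\phi(f,q)\;:\;f\in\mathcal F,\ q\text{ a probability vector},\ \delta\ell(f,q)\ge\varepsilon\},
$$

with $\inf\emptyset=+\infty$.

Since $H(0)=0$, only $\varepsilon>0$ needs to be considered.

## 4 Calibration function analysis by one descent step

**Lower bound on the calibration function.** Suppose that the scores select a label $j$ although a label $i$ is better. The natural correction is to raise $f_i$ and lower $f_j$, that is, to move along $\Delta_{ij}$. To stay in $\mathcal F$, we move along $P\Delta_{ij}$ instead.

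**Theorem 2 (Lower bound on $H$; [8, Theorem 7]).** *Let $L$ be any task loss and let $\mathcal F$ be any subspace containing $\operatorname{span}(L)$. Put $m:=\max_{i\ne j}\|P\Delta_{ij}\|^2$. Then, for every $\varepsilon>0$,*

$$
H(\varepsilon)\;\ge\;\frac{\varepsilon^2}{2km}\;\ge\;\frac{\varepsilon^2}{4k},
$$

*where $\varepsilon^2/0=+\infty$.*

*Proof.* Let $f\in\mathcal F$ and $q$ satisfy $\delta\ell(f,q)\ge\varepsilon$, and let $j=\operatorname{pred}(f)$. Then some label $i\neq j$ has $(Lq)_j-(Lq)_i\ge\varepsilon$, while $f_j\ge f_i$. Put $u=P\Delta_{ij}$, so that $\langle g,u\rangle=g_i-g_j$ for every $g\in\mathcal F$. For any $t\ge0$, both $f+tu$ and $f+Lq$ lie in $\mathcal F$. Hence

$$
\begin{aligned}
2k\,\delta\phi(f,q)
&\ge\sum_y q_y\bigl(\|f+L_y\|^2-\|f+tu+L_y\|^2\bigr)\\
&=-2t\,\langle f+Lq,\,u\rangle-t^2\|u\|^2\\
&=2t\,\bigl[f_j-f_i+(Lq)_j-(Lq)_i\bigr]-t^2\|u\|^2\\
&\ge2t\varepsilon-t^2m .
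\end{aligned}
\tag{1}
$$

Taking $t=\varepsilon/m$ gives the first inequality. (If $m=0$, letting $t\to\infty$ shows that no such pair $(f,q)$ exists, so $H(\varepsilon)=+\infty$.) The second inequality holds because $\|P\Delta_{ij}\|^2\le\|\Delta_{ij}\|^2=2$ for all $i\ne j$. ∎

This is the whole proof, and it uses nothing from the rest of the paper. It applies word for word to rectangular loss matrices, with $k$ the number of possible predictions.

**Inconsistent surrogates.** The assumption $\operatorname{span}(L)\subseteq\mathcal F$ enters only in the third line of (1). Replacing that line gives the main theorem of Struminsky et al. [9].

These authors measure the task excess against all labels, including those that $\mathcal F$ cannot predict. Let $\widetilde H$ be defined as $H$, with $\delta\ell(f,q)$ replaced by $\ell(f,q)-\min_c(Lq)_c$. This can only enlarge the feasible set, so $H\ge\widetilde H$.

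**Theorem 3 (Arbitrary score subspaces; [9, Theorem 3]).** *For any task loss $L$, any subspace $\mathcal F$ and any $\varepsilon>0$,*

$$
\widetilde H(\varepsilon)\ge\min_{i\ne j}\,\sup_{v\ge0}\,
\frac{\bigl(v\varepsilon-\xi_{ij}(v)\bigr)_+^2}{2k\|P\Delta_{ij}\|^2},
\qquad
\xi_{ij}(v):=\|L^{\mathsf T}(vI-P)\Delta_{ij}\|_\infty .
$$

*Here $a_+=\max(a,0)$, $0/0=0$, and $a/0=+\infty$ for $a>0$.*

The proof is in App. A.

**Exact calibration functions.** The tightness of Theorem 2 is established in [8, Propositions 12, 14 and 15] by a separate computation for each loss. The following upper bound, proved in App. B, treats the three standard examples together.

**Proposition 4 (Upper bound on $H$).** *Let $L$ be a pseudometric, i.e., a symmetric loss with zero diagonal that satisfies the triangle inequality. Let $\mathcal F\supseteq\operatorname{span}(L)$. For any labels $i,j$ and any $0<\varepsilon\le L(i,j)$,*

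$$
H(\varepsilon)\le\frac{\varepsilon^2\,\|L\Delta_{ij}\|^2}{8k\,L(i,j)^2}.
$$

In App. C we check that the two bounds coincide in the following cases, for $0<\varepsilon\le1$.

- For the 0-1 loss with unconstrained scores, $H(\varepsilon)=\varepsilon^2/(4k)$.
- For the block 0-1 loss with $b\ge2$ equal blocks and scores constant on blocks, $H(\varepsilon)=\varepsilon^2/(4b)$.
- For the normalized Hamming loss on $T$ bits with separable scores, $H(\varepsilon)=\varepsilon^2/(8T)$.

## 5 Related works

**Proofs by quadratic programming.** The original proof [8, Apps. B and D.1] first computes $\delta\phi$ with a pseudo-inverse (Lemma 9). It then splits the feasible set according to the predicted and optimal labels, and passes to closures using a continuity lemma of Zhang [10] (Lemma 10). Finally, it relaxes each quadratic program and solves its KKT conditions. Struminsky et al. [9] keep the reduction to quadratic programs and analyze their Dorn duals.

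We take the pair $(i,j)$ and the vector $P\Delta_{ij}$ from [8]. There, this vector emerges from the KKT system. Here it is used from the start as a direction of descent. Since $(f,q)$ stays fixed, no constrained problem arises and ties need no separate treatment.

**Bregman divergences.** Nowak-Vila et al. [7] represent the excess surrogate risk as a Bregman divergence. They express the calibration function as a divergence between sets and derive quadratic lower bounds, including one (their Theorem D.4) that they compare directly with the bound of [8]. Blondel [1] extends the analysis to projection-based losses. These frameworks cover many surrogates that we do not consider. The proof in Section 4 requires neither the representation nor the formula for the calibration function.

**Plug-in comparison inequalities.** The shortest earlier route that we know is the least-squares comparison argument of Ciliberto et al. [2]; see also [6, App. A.2]. In our notation it has three steps:

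1. Identify the minimizer $-Lq$ and prove the bias–variance identity $2k\,\delta\phi=\|f+Lq\|^2$.
2. Bound the task excess by the coordinates of $f+Lq$ at the predicted and optimal labels.
3. Apply the Cauchy–Schwarz inequality.

The usual statement bounds the two labels separately. This puts $4\max_c\|Pe_c\|^2$ in place of $m$ and loses a factor of two when $\mathcal F=\mathbb R^k$. Keeping the labels together recovers $m$, and we regard that variant as the closest competitor.

Our proof keeps the two-label comparison of step 2. Steps 1 and 3 are two separate facts, each proved by expanding a square. The first introduces the norm $\|f+Lq\|$, and the second discards all of it except the component along $u$. Computation (1) works along $u$ from the outset, so one expansion replaces both and this norm never appears. The saving over this variant is naturally much smaller than the saving over [8, 9].

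**Comparison with a perturbed score.** Bounding an optimality gap by the progress of one step is the idea of the classical descent lemma in smooth optimization [5]. In calibration theory, Mao et al. [3, 4] bound conditional surrogate regrets by comparing with a one-parameter family of modified scores, for cross-entropy-type losses and symmetric, complete hypothesis sets. The general device is therefore not ours. Our observation is that the projected direction respects the subspace constraint and gives exactly the constants of [8] and [9].

## 6 Conclusion

The calibration bound for the quadratic surrogate is the guaranteed progress of one descent step. A task error of $\varepsilon$ forces the surrogate risk to have a downward slope of at least $\varepsilon/k$ along $P\Delta_{ij}$. Its curvature in that direction is at most $m/k$. One step therefore gains at least $\varepsilon^2/(2km)$.

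---

# Supplementary Material (Appendix)

## Outline

- Section A: Proof of Theorem 3.
- Section B: Proof of Proposition 4.
- Section C: Evaluation of the bounds for three losses.

## A Lower bound for arbitrary score subspaces

*Proof of Theorem 3.* Let $(f,q)$ be feasible for $\widetilde H(\varepsilon)$ and let $j=\operatorname{pred}(f)$. Choose $i$ with $(Lq)_j-(Lq)_i\ge\varepsilon$, and put $u=P\Delta_{ij}$. The first two lines of (1) remain valid, and $-\langle f,u\rangle=f_j-f_i\ge0$. Since $q$ is a probability vector, every $v\ge0$ satisfies

$$
-\langle Lq,u\rangle
=-v\langle Lq,\Delta_{ij}\rangle+\langle q,\,L^{\mathsf T}(vI-P)\Delta_{ij}\rangle
\ge v\varepsilon-\xi_{ij}(v).
$$

Thus $2k\,\delta\phi(f,q)\ge2t\,(v\varepsilon-\xi_{ij}(v))-t^2\|u\|^2$ for all $t\ge0$. The supremum of the right side over $t\ge0$ is $(v\varepsilon-\xi_{ij}(v))_+^2/\|u\|^2$, with the stated conventions when $u=0$. Taking the supremum over $v$ and then bounding by the minimum over pairs proves the claim. ∎

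## B Upper bound for pseudometric losses

*Proof of Proposition 4.* We use the two-point distribution from [8, Theorem 8], with scores chosen inside $\operatorname{span}(L)$. Put $d=L(i,j)$ and $s=\varepsilon/(2d)\in(0,\tfrac12]$. For $0<\tau<\tfrac12$, define

$$
q=(\tfrac12+s)e_i+(\tfrac12-s)e_j,\qquad
p=(\tfrac12-\tau)e_i+(\tfrac12+\tau)e_j,\qquad
f=-Lp\in\mathcal F .
$$

We first check that $(f,q)$ is feasible. We have $(Lp)_j=(\tfrac12-\tau)d$. By the triangle inequality, every label $c$ satisfies

$$
(Lp)_c=(\tfrac12-\tau)\bigl(L(c,i)+L(c,j)\bigr)+2\tau L(c,j)\ge(Lp)_j+2\tau L(c,j).
$$

The label $c=\operatorname{pred}(f)$ minimizes $(Lp)_c$, so $L(c,j)=0$. By the triangle inequality again, rows $c$ and $j$ of $L$ are equal. Hence $\ell(f,q)=(Lq)_j=(\tfrac12+s)d$. The score $-Lq\in\mathcal F$ has task risk $\min_c(Lq)_c\le(Lq)_i=(\tfrac12-s)d$. Therefore $\delta\ell(f,q)\ge2sd=\varepsilon$.

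Next, $2k\,\phi(g,q)-\|g+Lq\|^2$ does not depend on $g$, and $-Lq\in\mathcal F$. It follows that

$$
H(\varepsilon)\le\delta\phi(f,q)=\frac{\|L(q-p)\|^2}{2k}=\frac{(s+\tau)^2\|L\Delta_{ij}\|^2}{2k}.
$$

Letting $\tau\to0$ gives the claim. ∎

## C Computation of the bounds for specific task losses

Both losses below are pseudometrics, and in each case $\mathcal F$ contains the columns of $L$. Let $0<\varepsilon\le1$.

**Block 0-1 and 0-1 losses.** Partition the labels into $b\ge2$ blocks of size $k/b$. Let $L(c,y)$ be $0$ if $c$ and $y$ share a block, and $1$ otherwise. Let $\mathcal F$ consist of the vectors that are constant on blocks, so that $P$ averages within blocks.

If $i$ and $j$ share a block, then $P\Delta_{ij}=0$. If they lie in distinct blocks $B$ and $B'$, then $L(i,j)=1$ and

$$
P\Delta_{ij}=\tfrac bk(\mathbf 1_B-\mathbf 1_{B'}),\qquad
L\Delta_{ij}=\mathbf 1_{B'}-\mathbf 1_B .
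$$

Thus $m=2b/k$ and $\|L\Delta_{ij}\|^2=2k/b$. Theorem 2 and Proposition 4 both give $\varepsilon^2/(4b)$. The 0-1 loss is the case $b=k$.

**Hamming loss.** Identify the labels with $\{-1,1\}^T$, so that $k=2^T$ and

$$
L(c,y)=\frac12-\frac1{2T}\sum_{r=1}^Tc_ry_r .
$$

Define $\chi_r\in\mathbb R^k$ by $\chi_r(c)=c_r$. The separable scores form the space $\mathcal F=\operatorname{span}(\mathbf 1,\chi_1,\dots,\chi_T)$. These $T+1$ vectors are orthogonal, and each has squared norm $k$. Hence $\|P\Delta_{ij}\|^2=\frac1k\sum_r(i_r-j_r)^2$ and $m=4T/k$.

For $i=(1,\dots,1)$ and $j=-i$, we have $L(i,j)=1$ and $L\Delta_{ij}=-\frac1T\sum_r\chi_r$, whose squared norm is $k/T$. Theorem 2 and Proposition 4 both give $\varepsilon^2/(8T)$.
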